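\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathbb M}
\newcommand{\KK}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Two-Stage Thresholding Adjusts for Latent Variables at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

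\begin{abstract}
Neural recordings miss most neurons, so functional connectivity has to be learned in the presence of many latent variables. \citet{wang2021} showed that the thresholded graphical Lasso recovers the conditional graph of $p$ observed variables under eigenvalue bounds, provided the smallest edge weight satisfies $\theta_{\min}\gtrsim\sqrt{s\log p/n}$ and the latent variables change each covariance by at most $\eta\lesssim\sqrt{\log p/n}$. Here $s$ counts the edges of the whole graph. We determine the optimal condition for their model. With $d$ the maximum degree, a polynomial-time thresholding estimator recovers the signed graph whenever
\[
\theta_{\min}\gtrsim\sqrt{\log p/n}+\min\{d,\sqrt s\}\,\eta ,
\]
with no further assumption on sparsity, sample size, incoherence or the number of latent variables. Both terms are necessary up to constants. The sample size is thus reduced by a factor of order $s$, and stronger latent effects are allowed. The main step is a likelihood fit in which the observations carry complex weights, taken from the zeros of the truncated exponential series. The weights remove the sampling bias of the likelihood estimator and preserve its stability under latent effects.
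\end{abstract}

\section{Introduction}

Gaussian graphical models are a common description of functional connectivity between neurons. An experiment records only part of a circuit, and the unrecorded neurons create dependence among the recorded ones. There may be very many of them, so their effect need not have low rank. \citet{wang2021} proposed to assume instead that this effect is weak, and to remove it by hard thresholding. Their guarantee deteriorates with the total number of edges. For a connected graph it needs more samples than variables, and the permitted latent effect shrinks as the graph grows. In this paper we determine, up to constants, how many samples are needed in their model and how large the latent effect can be. We give a thresholding estimator that reaches both limits at once.

\subsection{Related Work}

Suppose that observed and hidden variables are jointly Gaussian. The covariance of the $p$ observed variables is then $\Sigma^*=(S^*-L^*)^{-1}$, where $S^*$ is their precision matrix given the hidden variables and $L^*$ accounts for marginalization. The target is the sign pattern of the off-diagonal part of $S^*$. Write $d$ for the maximum degree of its graph, $s$ for the number of non-zero off-diagonal entries, and $\theta_{\min}$ for their smallest magnitude. Put
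\[
\eta=\big\|(S^*-L^*)^{-1}-(S^*)^{-1}\big\|_\infty ,
\]
where $\|\cdot\|_\infty$ is the largest absolute entry.

\citet{chandrasekaran2012} estimated $S^*$ and a low-rank $L^*$ by a convex program, under irrepresentability conditions and with $n\gtrsim p$. Recently, \citet{peng2026} extended this approach to indefinite $L^*$ and contaminated data, and gave information-theoretic lower bounds. Their exact recovery result also relies on low rank and irrepresentability, and it applies when $n$ grows quadratically in $p$.

A second approach estimates $S^*-L^*$ and treats $L^*$ as a small error. \citet{ren2012} showed that thresholded CLIME is sign consistent if $\|L^*\|_\infty\lesssim M^2\sqrt{\log p/n}\lesssim\theta_{\min}$, where $M$ bounds the absolute row sums of $S^*$ and $L^*$. \citet{ren2015} obtained the entrywise rate $\sqrt{\log p/n}+d\log p/n$ by pairwise regression, and extended their method to latent variable models in which $L^*$ is small.

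The closest result to ours is Theorem~3 of \citet{wang2021}, which builds on the Frobenius norm analysis of \citet{rothman2008}. It states that the thresholded graphical Lasso is sign consistent if the spectrum of $S^*$ is bounded above and below, and
\begin{equation}\label{eq:WA}
\eta\lesssim\sqrt{\frac{\log p}{n}},\qquad \theta_{\min}\gtrsim\sqrt{\frac{s\log p}{n}} .
\end{equation}
Without latent variables, order $\theta_{\min}^{-2}\log p$ samples are necessary \citep{wang2010}. Under eigenvalue bounds this order can be attained by applying the multi-stage convex relaxation of \citet{zhang2013} to each node. We claim no novelty for the case $\eta=0$.

Our work also relates to bias reduction for smooth functionals. Existing methods include iterated bootstrap corrections \citep{koltchinskii2021} and higher-order expansions with sample splitting \citep{chang2026}. Complex numbers were used by \citet{stefanski1989}, who estimated analytic functions of a normal mean without bias by adding imaginary Gaussian noise. Our weights have the same purpose, but they do not require knowledge of the noise distribution. The zeros of the truncated exponential series are a classical subject \citep{szego1924}. We do not know of an earlier use of them as sample weights.

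\subsection{Contribution}

In the model of \citet{wang2021}, we replace \eqref{eq:WA} by the single condition
\begin{equation}\label{eq:ours}
\theta_{\min}\gtrsim\sqrt{\frac{\log p}{n}}+\min\{d,\sqrt s\}\,\eta
\end{equation}
(Theorem~\ref{thm:upper}). We then show that no estimator can improve either term by more than a constant (Theorem~\ref{thm:lower}). When the second term is too large, the graph is not identifiable even with one hidden variable. The bounds match for all scalings of $p$, $d$, $s$, $\theta_{\min}$ and $\eta$, with no logarithmic gap.

Our estimator is not the thresholded graphical Lasso itself. Its first stage is thresholded neighborhood selection, iterated as in \citet{zhang2013}. This stage decides every pair of nodes except pairs of hubs. Between two hubs, $L^*$ can be much larger than every true edge weight, so thresholding $S^*-L^*$ fails even at the population level. A likelihood fit is stable under such latent effects, but at the optimal sample size its bias can also be much larger than the edge weights. The second stage removes this bias with complex weights (Proposition~\ref{prop:two}). This is our main technical contribution.

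\section{Two-Stage Thresholded Estimator}\label{sec:estimator}

To simplify notation, we let the sample consist of $2n$ observations, of which each stage uses $n$. The estimator takes a threshold $\tau>0$ and a bound $\kappa\ge1$ on the eigenvalues of $S^*$ and $(S^*)^{-1}$. We write $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$ for the spectral and Frobenius norms. Proofs are collected in the Supplementary Materials.

\subsection{Iterated Thresholded Neighborhood Selection}

Let $X$ be the $n\times p$ matrix formed by the first half of the sample, and let $\lambda=\tau/(400\kappa^2)$. For a node $k$ and a set $T$ of other nodes, let
\[
\widehat b_k(T)\in\argmin_b\Big\{\frac1{2n}\|X_k-X_{-k}b\|_2^2+\lambda\sum_{j\notin T}|b_j|\Big\}.
\]
Starting from $T_k^0=\emptyset$, compute
\[
T_k^{m}=\big\{j:\ |\widehat b_k(T_k^{m-1})_j|>\tau/\kappa\big\},\qquad m=1,\dots,J,\qquad J=\lceil\log_2p\rceil .
\]
The first iteration defines the set of \emph{hubs}:
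\[
\widehat d_k=|T_k^1|,\qquad \widehat s=\sum_k\widehat d_k,\qquad H=\{k:\ \widehat d_k>\sqrt{\widehat s}\}.
\]
For a pair $\{j,k\}$ with $k\notin H$, we estimate $\sign(S^*_{jk})$ by
\[
\widehat\sigma_{jk}=\widehat\sigma_{kj}=-\sign\big(\widehat b_k(T_k^J)_j\big),
\]
where $\sign(0)=0$. If neither node is a hub, we use the regression of the node with the smaller index. If $H$ is empty, the procedure ends here.

\subsection{Thresholded Likelihood with Complex Weights}

Define $w_1,\dots,w_n\in\mathbb C$ by the factorization
\begin{equation}\label{eq:weights}
\sum_{k=0}^n\frac{z^k}{k!}=\prod_{t=1}^n(1+w_tz).
\end{equation}
These weights are at most a constant times larger than the usual weights $1/n$, and they make polynomial plug-in estimators exactly unbiased.

\begin{lemma}\label{lem:weights}
We have $\sum_tw_t=1$ and $\max_t|w_t|\le4/n$. Let $Y_1,\dots,Y_n$ be i.i.d.\ real random vectors with mean zero and finite moments of all orders. Then $\E f(\sum_tw_tY_t)=0$ for every homogeneous polynomial $f$ of degree between $1$ and $n$.
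\end{lemma}

Let $V$ consist of the hubs and the endpoints of the edges found in the first stage. Let $F\subseteq V\times V$ consist of those edges in both orders, all of $H\times H$, and the diagonal. Let $P_F$ set the entries outside $F$ to zero. Denote by $\MM$ the space of complex matrices indexed by $V$ that vanish outside $F$ and satisfy $\Theta^\top=\Theta$, where $\top$ is transposition without conjugation. We give $\MM$ the real inner product $\langle A,B\rangle=\re\sum_{ij}\overline{A_{ij}}B_{ij}$. With real and imaginary parts taken entrywise, put
\[
\KK=\Big\{\Theta\in\MM:\ \tfrac1{2\kappa}I\preceq\re\Theta\preceq2\kappa I,\ \ \|\im\Theta\|_\op\le\rho\Big\},\qquad \rho=\frac1{128\kappa^5}.
\]
For $M\in\MM$, let $\Phi(M)$ be the matrix $\Theta\in\KK$ satisfying
\begin{equation}\label{eq:VI}
\big\langle M-P_F(\Theta^{-1}),\ \Theta'-\Theta\big\rangle\ge0\qquad\text{for all }\Theta'\in\KK .
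\end{equation}
It exists and is unique by Lemma~\ref{lem:Phi}. For real $M$, \eqref{eq:VI} is the optimality condition for minimizing $\tr(M\Theta)-\log\det\Theta$ over the real matrices in $\KK$. Thus $\Phi$ extends the Gaussian likelihood fit on $F$ to complex inputs.

Let $x_1,\dots,x_n$ be the second half of the sample, restricted to the coordinates in $V$, and set
\begin{equation}\label{eq:fit}
\widehat\Theta=\Phi\Big(P_F\sum_{t=1}^nw_tx_tx_t^\top\Big).
\end{equation}
For distinct $i,j\in H$, put $\widehat\sigma_{ij}=\sign(\re\widehat\Theta_{ij})$ if $|\re\widehat\Theta_{ij}|>\tau$, and $\widehat\sigma_{ij}=0$ otherwise.

\section{Two-Stage Thresholding In the Presence of Latent Variables}

\subsection{Graph Selection Consistency}

Let $p\ge2$ and let $d_k$ be the degree of node $k$, so that $d=\max_kd_k$ and $s=\sum_kd_k$. Put
\[
\mu=\min\{d,\sqrt s\}.
\]
For the empty graph we use the conventions $\mu=1$ and $\theta_{\min}=\kappa$.

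\begin{assumption}\label{as:model}
The observations are i.i.d.\ $\mathcal N(0,\Sigma^*)$, where $\Sigma^*=(S^*-L^*)^{-1}\succ0$ and $S^*,L^*$ are symmetric.
\end{assumption}

\begin{assumption}\label{as:eig}
The eigenvalues of $S^*$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

\begin{assumption}\label{as:signal}
The threshold and the signal strength satisfy
\[
C_0\Big(\sqrt{\frac{\log p}{n}}+\mu\eta\Big)\le\tau\le\frac{\theta_{\min}}2 .
\]
\end{assumption}

Assumptions~\ref{as:model} and~\ref{as:eig} are those of \citet{wang2021}. The matrix $L^*$ may have any rank and need not be positive semidefinite. The spectrum of $\Sigma^*$ need not be bounded. Throughout, $c,C,c_0,C_0,\dots$ denote positive constants that depend only on $\kappa$.

We begin with the first stage.

\begin{proposition}\label{prop:one}
Suppose that Assumptions~\ref{as:model}--\ref{as:signal} hold with $C_0$ sufficiently large. With probability at least $1-Cp^2e^{-cn\tau^2}$, we have $|\widehat d_k-d_k|\le d_k/4$ for all $k$, and $\widehat\sigma_{jk}=\sign(S^*_{jk})$ for all $j\ne k$ that are not both in $H$.
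\end{proposition}

The next result concerns the fit \eqref{eq:fit} on a fixed set $F$. The number of fitted parameters multiplies the latent effect but not the sampling error, and it may be as large as a constant times $n^2$.

\begin{proposition}\label{prop:two}
Suppose that Assumptions~\ref{as:model} and~\ref{as:eig} hold. Fix a non-empty set $V$ of nodes with no edge to its complement, and a symmetric set $F\subseteq V\times V$ containing the support of $S^*_{VV}$. Let $q=|F|$, and let $F$ have at most $D$ elements in each row. There is a constant $c_0$ such that, if
\begin{equation}\label{eq:small}
\max\Big\{\sqrt q\,\eta,\ \ D\eta,\ \ \frac{D\log p}n,\ \ q\eta\sqrt{\frac{\log p}n},\ \ \frac{\sqrt q}n\Big\}\le c_0,
\end{equation}
then for all $(i,j)\in F$ and $u>0$,
\[
\PP\Big(|\re\widehat\Theta_{ij}-S^*_{ij}|>8\kappa^2\sqrt q\,\eta+\frac1n+u\Big)\le2e^{-cnu^2}+e^{-n}.
\]
\end{proposition}

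The two propositions give our main result.

\begin{theorem}\label{thm:upper}
For every $\kappa\ge1$ there are constants $C_0$ and $c$ such that, under Assumptions~\ref{as:model}--\ref{as:signal}, the estimator of Section~\ref{sec:estimator} satisfies
\[
\PP\big(\widehat\sigma_{ij}=\sign(S^*_{ij})\text{ for all }i\ne j\big)\ \ge\ 1-e^{-cn\tau^2}\ \ge\ 1-p^{-10}.
\]
\end{theorem}

No separate condition such as $n\gtrsim d\log p$ appears. Assumption~\ref{as:eig} forces $d\,\theta_{\min}^2\le\kappa^2$, so that condition follows from Assumption~\ref{as:signal}.

\subsection{Optimality}

Fix $\kappa>1$. For $1\le\bar d\le p-1$, $\bar s\ge2$, $\theta>0$ and $\bar\eta\ge0$, let $\mathcal G$ be the class of pairs $(S^*,L^*)$ that satisfy Assumptions~\ref{as:model} and~\ref{as:eig} and have
\[
d\le\bar d,\qquad s\le\bar s,\qquad\theta_{\min}\ge\theta,\qquad\eta\le\bar\eta .
\]
Put $\bar\mu=\min\{\bar d,\sqrt{\bar s},\theta^{-2}\}$. The third term reflects the bound $d\le\kappa^2/\theta^2$.

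\begin{theorem}\label{thm:lower}
There are constants $\theta_0$ and $C_1$ such that the following hold for $\theta\le\theta_0$.
\begin{enumerate}
\item[(a)] If $\bar\eta\ge C_1\theta/\bar\mu$, then two members of $\mathcal G$ have different edge sets and the same distribution. One has $L^*=0$, and the other has $L^*\succeq0$ of rank one.
\item[(b)] If $n\le(\log p)/(8\theta^2)$, then every estimator of the edge set fails with probability at least $1/4$ on some member of $\mathcal G$ with $L^*=0$.
\end{enumerate}
\end{theorem}

Part (b) is a standard bound of the type in \citet{wang2010}, included for completeness. Together with Theorem~\ref{thm:upper}, the two parts determine the sample complexity.

\begin{corollary}\label{cor}
Let $\theta\le\theta_0$, and let $n^*$ be the smallest $n$ for which some estimator recovers the signed graph with probability greater than $3/4$ on every member of $\mathcal G$. Then
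\[
n^*\asymp\frac{\log p}{\theta^2}\quad\text{if }\ \bar\eta\le\frac{c\,\theta}{\bar\mu},
\qquad\qquad
n^*=\infty\quad\text{if }\ \bar\eta\ge\frac{C_1\theta}{\bar\mu}.
\]
\end{corollary}

Hence latent variables cost only a constant factor in sample size, until their effect is within a constant factor of the level at which identifiability fails. Since $\bar\mu\le\theta^{-2}$, the condition $\eta\le c\,\theta^3$ suffices for every graph, whatever its size or degrees. The exponent $3$ cannot be lowered.

\subsection{Comparison to Thresholded Graphical Lasso and Other Estimators}

Condition \eqref{eq:WA} implies $\theta_{\min}\gtrsim\sqrt{s\log p/n}+\sqrt s\,\eta$, and hence implies \eqref{eq:ours} with $n/s$ in place of $n$. Up to the values of the constants, every model that \citet{wang2021} recover from $n$ samples is therefore recovered here from $n/s$ samples. For a connected graph with bounded degree and edge weights of constant order, \eqref{eq:WA} requires $n\gtrsim p\log p$ and $\eta\lesssim p^{-1/2}$. Theorem~\ref{thm:upper} requires $n\gtrsim\log p$ and $\eta\le c$.

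The sample sizes given by \citet{ren2012} and \citet{ren2015} are of order $M^4\theta_{\min}^{-2}\log p$ and $(\theta_{\min}^{-2}+d/\theta_{\min})\log p$. Under Assumption~\ref{as:eig}, these can exceed ours by factors of order $d^2$ and $\sqrt d$. Their conditions on $L^*$ are of a different kind from a bound on $\eta$, and we do not claim that our class contains theirs. The following example shows that Theorem~\ref{thm:upper} covers models in which thresholding $S^*-L^*$ cannot work.

Join nodes $1$ and $2$ to each of $d$ other nodes with weight $\theta=(8d)^{-1/2}$. Let $S^*$ have unit diagonal and no other edges, so that $\kappa=2$, $p=d+2$ and $s=4d$. Let $v=d^{-1/2}(0,0,1,\dots,1)^\top$ and $\Sigma^*=(S^*)^{-1}+b\,vv^\top$, with $b>0$ a small constant. Then $\eta=b/d$ and $\mu\eta\le6b\theta$, so Theorem~\ref{thm:upper} recovers the graph from $O(d\log d)$ samples. However, the Sherman--Morrison formula gives
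\[
L^*=\frac b{1+b}(S^*v)(S^*v)^\top,\qquad (S^*-L^*)_{12}=-\frac b{8(1+b)} .
\]
The entry of $S^*-L^*$ at the non-edge $(1,2)$ stays constant as $d$ grows, while the entries at the true edges tend to zero.

The same example motivates the complex weights. Take $b=0$, and let $\widehat\Theta^{\rm ML}$ be the ordinary maximum likelihood estimate from $n$ observations on the true graph with the pair $(1,2)$ added. With $H=\{1,2\}$ and $\widehat\Sigma$ the sample covariance,
\[
\widehat\Theta^{\rm ML}_{HH}=(\widehat\Sigma_{HH})^{-1}+\sum_{l\notin H}\widehat\beta_l\widehat\beta_l^\top/\widehat v_l ,
\]
where $\widehat\beta_l$ and $\widehat v_l$ are the coefficients and mean squared residual in the regression of node $l$ on $H$. Inverse Wishart moments give
\[
\E\widehat\Theta^{\rm ML}_{12}=-\frac n{8(n-3)}+\frac{nd}{n-4}\Big(\theta^2-\frac1{8(n-3)}\Big)=-\frac{n(d-1)}{8(n-3)(n-4)} .
\]
For $n\asymp d\log d$ this bias has order $1/\log d$, which is much larger than $\theta$.

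\subsection{Practical Issues}

\subsubsection{Choice of threshold}

The estimator does not take $d$, $s$ or $\eta$ as inputs. Any $\tau$ in the interval of Assumption~\ref{as:signal} works, and $\tau=\theta/2$ attains the bound of Corollary~\ref{cor}. We have not optimized the constants, and those given by our proofs are too conservative to serve as tuning rules.

\subsubsection{Computation}

The first stage solves $O(p\log p)$ Lasso problems. The weights depend only on $n$. By Lemma~\ref{lem:Phi}, $\Phi(M)$ is the fixed point of the map
\begin{equation}\label{eq:iter}
\Theta\mapsto\operatorname{proj}_{\KK}\big\{\Theta-\gamma\big(M-P_F(\Theta^{-1})\big)\big\},\qquad\gamma=\frac1{128\kappa^6},
\end{equation}
which contracts at a rate depending only on $\kappa$. Each step needs one matrix inversion and one projection, which is a semidefinite program. The proof of Theorem~\ref{thm:upper} tolerates a numerical error of $\tau/8$ in $\widehat\Theta$, so $O(\log(p/\tau))$ steps suffice. For fixed $\kappa$ the running time is polynomial.

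\section{Conclusion}

We have determined, up to constants, the sample size and the size of latent effect at which graph selection is possible in the model of \citet{wang2021}. A two-stage thresholding estimator attains both. Our study is theoretical, and the behavior of the estimator on neural recordings remains to be examined. The optimal dependence on $\kappa$ is also open. Since Lemma~\ref{lem:weights} does not use normality, the complex weights may be useful for other graphical models as well.

\newpage
\appendix
\begin{center}
{\bf\Large Supplementary Materials}
\end{center}

\section{Notation and Standard Tools}

We write $S=S^*$, $\Sigma=\Sigma^*$, $\Sigma_0=S^{-1}$, $Q=\Sigma-\Sigma_0$ and $\varepsilon=\sqrt{\log p/n}$. Thus $\|Q\|_\infty=\eta$. We use the following results, in which $G,G'$ are independent standard Gaussian vectors and all constants are universal. For (T1)--(T3), see \citet{boucheron2013} and \citet{wainwright2019}.

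\begin{enumerate}
\item[(T1)] If $f$ is real and $\ell$-Lipschitz, and $m$ is the mean or the median of $f(G)$, then $\PP(f(G)>m+u)\le e^{-u^2/(2\ell^2)}$ for $u>0$.

\item[(T2)] Let $(U_t,U_t')$ be i.i.d.\ centered Gaussian pairs with variances at most $v$. Then $(\E|U_1U_1'|^k)^{1/k}\le Cvk$ for $k\ge1$. For $n'\le n$ and $0<u\le v$,
\[
\PP\Big(\Big|\sum_{t\le n'}(U_tU_t'-\E U_tU_t')\Big|>nu\Big)\le2e^{-cnu^2/v^2}.
\]

\item[(T3)] An $n\times m$ standard Gaussian matrix with $m\le n$ has spectral norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.

\item[(T4)] \citep[Theorem~1]{raskutti2010} If $X\in\mathbb R^{n\times p}$ has i.i.d.\ $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-Ce^{-cn}$, for all $v\in\mathbb R^p$,
\[
\|Xv\|_2/\sqrt n\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\big(\max_j\Sigma_{jj}\big)^{1/2}\varepsilon\|v\|_1 .
\]

\item[(T5)] \citep[Theorem~2.2]{pisier1986} If $Y$ is a Lipschitz map into a finite-dimensional normed space, with almost everywhere derivative $Y'$, then
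$\E\|Y(G)-\E Y(G)\|\le\frac\pi2\E\|Y'(G)G'\|$.

\item[(T6)] \citep[Theorem~4.1.1]{tropp2015} If $Z=\sum_aG_aA_a$ with fixed real symmetric $m\times m$ matrices $A_a$, then $\E\|Z\|_\op\le(2\|\E Z^2\|_\op\log(2m))^{1/2}$.
\end{enumerate}

We record some consequences of Assumptions~\ref{as:eig} and~\ref{as:signal}. Put $\delta=1/C_0$, so that $\varepsilon\le\delta\tau$ and $\mu\eta\le\delta\tau$. Each column of $S$ has Euclidean norm at most $\kappa$. Hence $\tau\le\kappa/2$ and $d\tau^2\le\kappa^2/4$. Since $d\le s$, we also have $d+1\le2\mu^2$. It follows that
\begin{equation}\label{eq:basic}
\sqrt{d+1}\,\eta\le\sqrt2\,\delta\tau,\qquad(d+1)\eta\le\kappa\delta,\qquad(d+1)\varepsilon^2\le\kappa^2\delta^2 .
\end{equation}
In particular, for small $\delta$, every principal submatrix of $\Sigma$ of size at most $d+1$ has its eigenvalues in $[1/(2\kappa),2\kappa]$.

\section{Iterated Thresholded Neighborhood Selection}

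If $\|v\|_1\le6\sqrt d\|v\|_2$, then $v^\top\Sigma v\ge(\kappa^{-1}-36d\eta)\|v\|_2^2$. By (T4) and \eqref{eq:basic}, for small $\delta$ the following holds with probability at least $1-Ce^{-cn}$:
\begin{equation}\label{eq:RE}
\frac{\|Xv\|_2^2}n\ge\frac{\|v\|_2^2}{32\kappa}\qquad\text{whenever }\|v\|_1\le6\sqrt d\,\|v\|_2 .
\end{equation}

Fix a node $k$ with neighborhood $A$. Put $\tau'=\tau/\kappa$ and $\beta_j=-S_{jk}/S_{kk}$ for $j\ne k$. Then $\beta$ has support $A$, and $|\beta_j|\ge2\tau'$ for $j\in A$. Define $g(b)=X_{-k}^\top(X_k-X_{-k}b)/n$. The next lemma is a version of the contraction argument of \citet{zhang2013}. The symbol $\triangle$ denotes symmetric difference.

\begin{lemma}[Contraction of the selection error]\label{lem:contract}
Assume \eqref{eq:RE} and $|A\triangle T|\le d$. Suppose that $b^0$ vanishes outside $A$ and satisfies
\[
\|b^0-\beta\|_\infty\le\tau'/2,\qquad\|g(b^0)\|_\infty\le\lambda/2,\qquad g(b^0)_{A\cap T}=0 .
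\]
Then $\|\widehat b_k(T)-b^0\|_2\le96\kappa\lambda|A\triangle T|^{1/2}$, and the set $T'=\{j:|\widehat b_k(T)_j|>\tau'\}$ satisfies $|A\triangle T'|\le|A\triangle T|/4$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $v=\widehat b_k(T)-b^0$ and $R=(A\cup T)^c$. Comparing the objective at the minimizer and at $b^0$ gives
\[
\frac{\|X_{-k}v\|_2^2}{2n}\le g(b^0)^\top v+\lambda\|v_{A\setminus T}\|_1-\lambda\|v_R\|_1
\le\frac{3\lambda}2\|v_{A\triangle T}\|_1-\frac\lambda2\|v_R\|_1 .
\]
Since $|A\cup T|\le2d$, we get $\|v\|_1\le4\|v_{A\cup T}\|_1\le6\sqrt d\|v\|_2$. By \eqref{eq:RE},
\[
\frac{\|v\|_2^2}{64\kappa}\le\frac{3\lambda}2|A\triangle T|^{1/2}\|v\|_2 ,
\]
which is the first claim. Every $j\in A\triangle T'$ has $|v_j|\ge\tau'/2$. Hence $|A\triangle T'|\le(192\kappa\lambda/\tau')^2|A\triangle T|$, and $192\kappa\lambda/\tau'=192/400<1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
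\emph{Degrees.} Let $a=Se_k/S_{kk}$, so that $Xa=X_k-X_{-k}\beta$. We have $\|a\|_2\le\kappa^2$ and $a^\top\Sigma a\le2\kappa^5$. For $j\ne k$ we have $(\Sigma_0a)_j=0$, and therefore
\begin{equation}\label{eq:Qa}
|\E g(\beta)_j|=|(Qa)_j|\le\kappa^2\sqrt{d_k+1}\,\eta\le C\delta\tau .
\end{equation}
This is at most $\lambda/4$ for small $\delta$. By (T2), $\|g(\beta)\|_\infty\le\lambda/2$ except with probability $2pe^{-cn\tau^2}$. Lemma~\ref{lem:contract} with $T=\emptyset$ and $b^0=\beta$ then gives
\begin{equation}\label{eq:first}
|A\triangle T_k^1|\le d_k/4 .
\end{equation}

\emph{Nodes with $d_k\le2\mu$.} If $A$ is empty, take $b^0=\beta=0$ in what follows. Otherwise let $b^0$ be the least squares coefficient vector of $X_k$ on $X_A$, extended by zeros, so that $g(b^0)_A=0$. Its population version is $b^\circ=\Sigma_{AA}^{-1}\Sigma_{Ak}$. We have $b^\circ-\beta_A=\Sigma_{AA}^{-1}(Qa)_A$, and \eqref{eq:Qa} gives
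\begin{equation}\label{eq:popbias}
\|b^\circ-\beta_A\|_2\le2\kappa^3(d_k+1)\eta\le6\kappa^3\delta\tau .
\end{equation}
Given $X_A$, the vector $b^0_A-b^\circ$ is centered Gaussian with covariance at most $2\kappa(X_A^\top X_A)^{-1}$. The event $X_A^\top X_A\succeq nI/(32\kappa)$ depends only on $X_A$ and is implied by \eqref{eq:RE}. On this event each coordinate has conditional variance at most $64\kappa^2/n$. Hence, for small $\delta$, the probability that \eqref{eq:RE} holds and $\|b^0-\beta\|_\infty>\tau'/2$ is at most $2pe^{-cn\tau^2}$.

For $j\notin A\cup\{k\}$ we have $ng(b^0)_j=X_j^\top(I-\Pi)X_k$, where $\Pi$ projects onto the column space of $X_A$. This quantity is distributed as a sum of $n-d_k$ independent products $U_tU_t'$, where $(U_t,U_t')$ is centered Gaussian with the conditional covariance of variables $j,k$ given those in $A$. In particular,
\[
\E U_tU_t'=\Sigma_{jk}-\Sigma_{jA}b^\circ=(Qa)_j-\Sigma_{jA}(b^\circ-\beta_A).
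\]
Since $\|\Sigma_{jA}\|_2\le2\kappa$, the bounds \eqref{eq:Qa} and \eqref{eq:popbias} give $|\E U_tU_t'|\le C\delta\tau\le\lambda/4$. By (T2), $\|g(b^0)\|_\infty\le\lambda/2$ except with probability $2pe^{-cn\tau^2}$.

On these events, Lemma~\ref{lem:contract} applies with the same $b^0$ at every iteration. Thus $|A\triangle T_k^J|\le4^{-J}d_k<1$, so $T_k^J=A$. The first claim of the lemma now gives $\widehat b_k(T_k^J)=b^0$, which has the same signs as $\beta$.

\emph{Conclusion.} Take a union bound over $k$, using $\tau\le\kappa/2$ to absorb the failure probability of \eqref{eq:RE}. By \eqref{eq:first}, $|\widehat d_k-d_k|\le d_k/4$ for all $k$, and so $\widehat s\le5s/4$. If $k\notin H$, then $d_k\le\frac43\sqrt{5s/4}\le2\sqrt s$. As $d_k\le d$ too, we have $d_k\le2\mu$, and the preceding step applies to $k$.
\end{proof}

\section{Thresholded Likelihood with Complex Weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
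Let $e_n(z)$ be the polynomial in \eqref{eq:weights}. For $|z|\le n/4$,
\[
|e^z-e_n(z)|\le\frac{(n/4)^n}{n!}\sum_{j\ge1}4^{-j}\le\frac13\Big(\frac e4\Big)^n<e^{-n/4}\le|e^z| .
\]
So the zeros $-1/w_t$ of $e_n$ lie outside this disc, and $|w_t|\le4/n$. Near zero, $\sum_t\log(1+w_tz)=\log e_n(z)=z+O(z^{n+1})$. Comparing coefficients gives
\[
\sum_tw_t=1,\qquad\sum_tw_t^k=0\quad(2\le k\le n).
\]
Fix a real vector $b$, and let $\chi_k$ be the cumulants of $b^\top Y_1$, so that $\chi_1=0$. By independence, as formal power series in $z$,
\[
\sum_{k\ge0}\frac{z^k}{k!}\E\Big(\sum_tw_tb^\top Y_t\Big)^k=\exp\Big(\sum_{k\ge2}\frac{\chi_kz^k}{k!}\sum_tw_t^k\Big)=1+O(z^{n+1}).
\]
This proves the claim for $f(y)=(b^\top y)^k$ with $1\le k\le n$. By polarization, these polynomials span the homogeneous polynomials of degree $k$ over $\mathbb C$.
\end{proof}

For the rest of this section we work in the setting of Proposition~\ref{prop:two}. No edge leaves $V$, so $(\Sigma_0)_{VV}=(S_{VV})^{-1}$. We may therefore restrict all matrices to $V$ and keep the symbols $S,\Sigma,\Sigma_0,Q$. Write $F_k=\{l:(k,l)\in F\}$. We assume $c_0\le1$, and the other constants below do not depend on $c_0$. By \eqref{eq:small}, $q\le n^2$ and $n\ge(\log p)/c_0$. In particular, $n$ exceeds any given constant once $c_0$ is small enough.

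\begin{lemma}[The likelihood map]\label{lem:Phi}
For each $M\in\MM$, the map \eqref{eq:iter} is a contraction of $\KK$, and its fixed point is the unique solution of \eqref{eq:VI}. Moreover:
\begin{enumerate}
\item[(i)] $\|\Phi(M)-\Phi(M')\|_\Fr\le8\kappa^2\|M-M'\|_\Fr$ for all $M,M'\in\MM$;
\item[(ii)] $\Phi(P_F\Sigma_0)=S$;
\item[(iii)] if $\|\Phi(M)-S\|_\op<\rho$, then $\Phi$ is holomorphic in a neighborhood of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
The set $\KK$ is compact and convex. Let $\Theta,\Theta'\in\KK$ have real parts $R,R'$. For a complex vector $v$ we have $\re(\bar v^\top\Theta v)=\bar v^\top Rv\ge\|v\|_2^2/(2\kappa)$. Hence $\Theta$ is invertible, $\|\Theta^{-1}\|_\op\le2\kappa$, and $\|\Theta^{-1}-R^{-1}\|_\op\le4\kappa^2\rho$. The same holds for $\Theta'$. For every $\Delta\in\MM$ it follows that
\begin{equation}\label{eq:mono}
\langle\Theta^{-1}\Delta\Theta'^{-1},\Delta\rangle
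\ge\|R^{-1/2}\Delta R'^{-1/2}\|_\Fr^2-16\kappa^3\rho\|\Delta\|_\Fr^2
\ge\frac{\|\Delta\|_\Fr^2}{8\kappa^2}.
\end{equation}
For $\Delta=\Theta-\Theta'$ we have $\Theta^{-1}\Delta\Theta'^{-1}=\Theta'^{-1}-\Theta^{-1}$. Thus $\Theta\mapsto-P_F(\Theta^{-1})$ is strongly monotone on $\KK$ with constant $1/(8\kappa^2)$, and Lipschitz with constant $4\kappa^2$. The squared Lipschitz constant of \eqref{eq:iter} is therefore at most
\[
1-\gamma/(4\kappa^2)+16\kappa^4\gamma^2=1-2^{-10}\kappa^{-8}.
\]
By the characterization of projections onto convex sets, its fixed points are the solutions of \eqref{eq:VI}.

For (i), put $\Delta=\Phi(M)-\Phi(M')$ and add the inequalities \eqref{eq:VI} for $M$ and $M'$, each tested at the other solution. With \eqref{eq:mono}, this gives $\|\Delta\|_\Fr^2/(8\kappa^2)\le\langle M'-M,\Delta\rangle$. Claim (ii) holds because $S\in\KK$.

For (iii), every $\Theta\in\MM$ with $\|\Theta-S\|_\op<\rho$ is an interior point of $\KK$. By continuity and \eqref{eq:VI}, $P_F(\Phi(M')^{-1})=M'$ for all $M'$ near $M$. The map $\Theta\mapsto P_F(\Theta^{-1})$ is holomorphic, and its derivative on $\MM$ is injective by \eqref{eq:mono} with $\Theta'=\Theta$. The holomorphic inverse function theorem completes the proof.
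\end{proof}

Write the data matrix of the second stage as $X=G\Sigma^{1/2}$, where $G$ is an $n\times|V|$ standard Gaussian matrix. Let $\Lambda=\operatorname{diag}(w_1,\dots,w_n)$ and
\[
W=W(G)=P_F(X^\top\Lambda X-\Sigma)=\sum_tw_tP_F(x_tx_t^\top-\Sigma).
\]
Then $\widehat\Theta=\Phi(P_F\Sigma+W)$. Lipschitz constants below refer to Frobenius norms.

\begin{lemma}[Control of sampling noise]\label{lem:noise}
There is a $(C/\sqrt n)$-Lipschitz map $G\mapsto\widetilde W\in\MM$ such that
\[
\PP(\widetilde W\ne W)\le e^{-n},\qquad\E\|\widetilde W\|_\Fr\le C\sqrt n,\qquad\PP(\|\widetilde W\|_\Fr>C\sqrt n)\le e^{-n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $B\in\MM$ be real with $\|B\|_\Fr\le1$, and let $M$ be any real positive semidefinite matrix. Put $\nu(M)=\max_k\|M_{F_kF_k}\|_\op$. The $k$th column of $B$ is supported on $F_k$, so $\tr(BMB)\le\nu(M)$. Also $(\sum_{ij}|B_{ij}|)^2\le q$. The identity
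\[
\tr(BMB\Sigma)=\tr(BMB\Sigma_0)+\tr(B\Sigma B\Sigma_0)-\tr(B\Sigma_0B\Sigma_0)+\tr\big(B(M-\Sigma_0)BQ\big)
\]
therefore gives
\begin{equation}\label{eq:trace}
\tr(BMB\Sigma)\le\kappa\nu(M)+\kappa\nu(\Sigma)+q\eta\|M-\Sigma_0\|_\infty .
\end{equation}

Define the seminorm $N(G)=\sup_B\|G\Sigma^{1/2}B\Sigma^{1/2}\|_\Fr$, with the supremum over all such $B$. We have $\nu(\Sigma)\le\kappa+D\eta\le2\kappa$. Taking $M=\Sigma$ in \eqref{eq:trace} gives $\|\Sigma^{1/2}B\Sigma^{1/2}\|_\Fr^2\le4\kappa^2+q\eta^2\le C$. Hence $N$ is $C$-Lipschitz.

Next take $M=\widehat\Sigma=X^\top X/n$. By (T2), (T3) and union bounds, with probability greater than $1/2$ we have $\nu(\widehat\Sigma)\le18\kappa$ and $\|\widehat\Sigma-\Sigma\|_\infty\le C\varepsilon$. On this event, \eqref{eq:trace} and \eqref{eq:small} give
\[
N(G)^2/n\le20\kappa^2+q\eta(\eta+C\varepsilon)\le C .
\]
By (T1), there is a constant $K$ such that the closed convex set $\mathcal C=\{G:N(G)\le K\sqrt n\}$ has probability at least $1-e^{-n}$.

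Let $G_1,G_2\in\mathcal C$, and let $B\in\MM$ be complex. By the symmetry of $B$ and $\Lambda$,
\[
\tr\big\{B(W(G_1)-W(G_2))\big\}=\tr\big\{(G_1-G_2)^\top\Lambda(G_1+G_2)\Sigma^{1/2}B\Sigma^{1/2}\big\}.
\]
Splitting $B$ into real and imaginary parts shows that $\|(G_1+G_2)\Sigma^{1/2}B\Sigma^{1/2}\|_\Fr\le2K\sqrt n\|B\|_\Fr$. Since $\|\Lambda\|_\op\le4/n$, the map $W$ is $(8K/\sqrt n)$-Lipschitz on $\mathcal C$. Set $\widetilde W=W(\operatorname{proj}_{\mathcal C}G)$. This map has the same Lipschitz constant everywhere, and it equals $W$ on $\mathcal C$.

Finally, $\E\|W\|_\Fr^2\le Cq\sum_t|w_t|^2\le Cq/n\le Cn$. By Markov's inequality, the median of $\|\widetilde W\|_\Fr$ is at most $C\sqrt n$. The last two claims follow from (T1).
\end{proof}

\begin{lemma}[Control of the spectral norm]\label{lem:spectral}
If $G\mapsto Y\in\MM$ is $\ell$-Lipschitz, then for all $u>0$,
\[
\PP\big(\|Y-\E Y\|_\op>C\ell\sqrt{D\log p}+u\big)\le e^{-u^2/(2\ell^2)} .
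\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
By (T1) it suffices to bound $\E\|Y-\E Y\|_\op$. Treating real and imaginary parts separately, we may assume that $Y$ is real. Given $G$, the matrix $Z=Y'(G)G'$ is symmetric, Gaussian and supported on $F$. It satisfies $\E[\langle B,Z\rangle^2\mid G]\le\ell^2\|B\|_\Fr^2$ for every real matrix $B$. Hence, for a real vector $v$,
\[
\E\big[\|Zv\|_2^2\mid G\big]=\sum_k\E\Big[\Big(\sum_{l\in F_k}Z_{kl}v_l\Big)^2\,\Big|\,G\Big]\le\ell^2\sum_k\|v_{F_k}\|_2^2\le\ell^2D\|v\|_2^2 .
\]
Thus $\|\E[Z^2\mid G]\|_\op\le\ell^2D$. Now apply (T6) conditionally on $G$, and then (T5).
\end{proof}

We now bound the bias. Lemma~\ref{lem:weights} is useful only where $\Phi$ is holomorphic. The noise need not be small in Frobenius norm, so Lemma~\ref{lem:Phi}(i) does not keep the fit in that region. We therefore multiply the noise by a complex scalar $z$ and increase $|z|$ gradually. Put
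\[
\Theta^\circ=\Phi(P_F\Sigma),\qquad Y(z)=\Phi(P_F\Sigma+z\widetilde W),\qquad h(z)=\E Y(z).
\]
By Lemma~\ref{lem:Phi}(i) and (ii), for small $c_0$,
\begin{equation}\label{eq:latent}
\|\Theta^\circ-S\|_\Fr\le8\kappa^2\sqrt q\,\eta\le\rho/4 .
\end{equation}

\begin{lemma}[Control of the bias]\label{lem:bias}
If $c_0$ is sufficiently small, then $\|h(1)-\Theta^\circ\|_\op\le1/n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
\emph{Step 1: uniform concentration.} By Lemmas~\ref{lem:Phi} and~\ref{lem:noise}, $h$ is $C\sqrt n$-Lipschitz in $z$. So is $Y$, outside an event of probability $e^{-n}$. For fixed $|z|\le2$, the matrix $Y(z)$ is a $(C/\sqrt n)$-Lipschitz function of $G$. By Lemma~\ref{lem:spectral} and \eqref{eq:small}, for small $c_0$,
\[
\PP\big(\|Y(z)-h(z)\|_\op>\rho/8\big)\le e^{-cn}.
\]
Apply this on a net of the disc $|z|\le2$ whose mesh is a small constant times $n^{-1/2}$. Such a net has at most $Cn$ points. For large $n$, the event
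\[
\Omega=\Big\{\widetilde W=W\ \text{ and }\ \sup_{|z|\le2}\|Y(z)-h(z)\|_\op\le\rho/4\Big\}
\]
therefore satisfies $\PP(\Omega^c)\le e^{-c_1n}$.

\emph{Step 2: Taylor coefficients of low order.} Let $\rho_1=\rho/(32\kappa^2)$. If $U\in\MM$ and $\|U\|_\Fr\le\rho_1$, then $\|\Phi(P_F\Sigma+U)-\Theta^\circ\|_\Fr\le\rho/4$. By \eqref{eq:latent} and Lemma~\ref{lem:Phi}(iii), $\Phi$ is holomorphic on this ball. Hence
\[
\Phi(P_F\Sigma+U)=\Theta^\circ+\sum_{k\ge1}\Phi_k(U)\qquad(\|U\|_\Fr<\rho_1),
\]
where $\Phi_k$ is a deterministic homogeneous polynomial map of degree $k$. Cauchy's estimate on complex lines, together with homogeneity, gives $\|\Phi_k(U)\|_\Fr\le(\|U\|_\Fr/\rho_1)^k$ for all $U\in\MM$.

Put $\alpha_k=\E[\Phi_k(W)\one_\Omega]$. For $k\le n$, Lemma~\ref{lem:weights} gives $\E\Phi_k(W)=0$, so $\alpha_k=-\E[\Phi_k(W)\one_{\Omega^c}]$. By Minkowski's inequality and (T2), $(\E\|W\|_\Fr^{2k})^{1/(2k)}\le Cqk\le Cn^3$. The Cauchy--Schwarz inequality now yields
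\begin{equation}\label{eq:low}
\|\alpha_k\|_\op\le(Cn^3)^ke^{-c_1n/2}\qquad(1\le k\le n).
\end{equation}

\emph{Step 3: Taylor coefficients of high order.} Let $r$ be the largest number in $[0,2]$ such that $\|h(z)-\Theta^\circ\|_\op\le\rho/4$ for all $|z|\le r$. Since $h$ is continuous and $h(0)=\Theta^\circ$, this deterministic number exists and is positive. On $\Omega$, for all $|z|\le r$,
\[
\|Y(z)-\Theta^\circ\|_\op\le\rho/2,\qquad\|Y(z)-S\|_\op\le3\rho/4 .
\]
By Lemma~\ref{lem:Phi}(iii), on $\Omega$ the function $Y(z)=\Phi(P_F\Sigma+zW)$ is holomorphic in a neighborhood of the disc $|z|\le r$. Its Taylor coefficients at zero are $\Phi_k(W)$, so Cauchy's estimate gives $\|\Phi_k(W)\|_\op\le r^{-k}$ on $\Omega$. By dominated convergence,
\begin{equation}\label{eq:high}
\|\alpha_k\|_\op\le r^{-k}\quad(k\ge1),\qquad
\E\big[(Y(z)-\Theta^\circ)\one_\Omega\big]=\sum_{k\ge1}\alpha_kz^k\quad(|z|<r).
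\end{equation}

\emph{Step 4: the radius is $2$.} Let $\xi=n^{-2/3}$ and $k_0=\lceil n^{5/6}\rceil$. Use \eqref{eq:low} for $k\le k_0$ and \eqref{eq:high} for $k>k_0$. On $\Omega^c$, use the fact that matrices in $\KK$ have spectral norm at most $3\kappa$. For $|z|\le(1-\xi)r$ and large $n$, we obtain
\begin{equation}\label{eq:inner}
\|h(z)-\Theta^\circ\|_\op\le6\kappa e^{-c_1n}+k_0(2Cn^3)^{k_0}e^{-c_1n/2}+\xi^{-1}e^{-\xi k_0}\le\frac1n .
\end{equation}
Every point of the disc $|z|\le r$ is within $2\xi$ of this smaller disc. Since $h$ is $C\sqrt n$-Lipschitz, for large $n$,
\[
\|h(z)-\Theta^\circ\|_\op\le n^{-1}+Cn^{-1/6}\le\rho/8\qquad(|z|\le r).
\]
If $r<2$, this bound and the Lipschitz continuity of $h$ contradict the maximality of $r$. Thus $r=2$, and \eqref{eq:inner} applies at $z=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By Lemma~\ref{lem:noise}, $\widehat\Theta=Y(1)$ except with probability $e^{-n}$. The variable $\re Y(1)_{ij}$ is a $(C/\sqrt n)$-Lipschitz function of $G$. By \eqref{eq:latent} and Lemma~\ref{lem:bias}, its mean is within $8\kappa^2\sqrt q\,\eta+1/n$ of $S_{ij}$. Apply (T1) to both tails.
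\end{proof}

\section{Graph Selection Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on a first half of the sample for which the conclusions of Proposition~\ref{prop:one} hold. If $H$ is empty, all signs are already correct. Suppose that it is not. We have $3s/4\le\widehat s\le5s/4$, and the definition of $H$ gives
\[
|H|<\sqrt{\widehat s}<\max_k\widehat d_k\le5d/4 .
\]
In particular $\sqrt s\le3d/2$, and so $\sqrt s\le3\mu/2$.

No hub is isolated, and every edge with an endpoint outside $H$ has been found. Hence $V$ is the set of non-isolated nodes, $|V|\le s$, and $F$ contains the support of $S_{VV}$. Moreover,
\[
q\le s+|H|^2+|V|\le4s,\qquad\text{so that}\qquad\sqrt q\le3\mu\le3d .
\]
Each row of $F$ has at most $d+|H|+1\le4d$ elements, so we may take $D=4d$. From \eqref{eq:basic} and $d\tau^2\le\kappa^2/4$,
\[
\sqrt q\,\eta\le3\delta\tau,\qquad D\eta\le4\kappa\delta,\qquad D\varepsilon^2\le4\kappa^2\delta^2,
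\]
\[
q\eta\varepsilon\le(3d)(3\delta\tau)(\delta\tau)\le3\kappa^2\delta^2,\qquad\frac{\sqrt q}n\le\frac{3\kappa^2\delta^2}{\log2}.
\]
Thus \eqref{eq:small} holds for small $\delta$.

The second half of the sample is independent of $(V,F)$, so Proposition~\ref{prop:two} applies conditionally. For small $\delta$,
\[
8\kappa^2\sqrt q\,\eta+\frac1n\le24\kappa^2\delta\tau+\frac{\delta^2\tau^2}{\log2}\le\frac\tau4 .
\]
Take $u=\tau/2$. With probability at least $1-Cp^2e^{-cn\tau^2}$, we have $|\re\widehat\Theta_{ij}-S_{ij}|\le3\tau/4$ for all $i,j\in H$. Each off-diagonal $S_{ij}$ is zero or has magnitude at least $2\tau$, so thresholding at $\tau$ returns its sign.

The total failure probability is at most $Cp^2e^{-cn\tau^2}$, with $C$ and $c$ independent of $C_0$. Since $n\tau^2\ge C_0^2\log p$, it is at most $e^{-cn\tau^2/2}\le p^{-10}$ when $C_0$ is large.
\end{proof}

\section{Optimality}

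Put $a=(1-1/\kappa)/8$, $\theta_0=a^3/5$ and $C_1=128/a^4$. A symmetric matrix within $8a$ of the identity in spectral norm satisfies Assumption~\ref{as:eig}. In the constructions below, $S$ is extended to dimension $p$ by an identity block and $L$ by zeros.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The pairs $(S,L)$ and $(S-L,0)$ give the same distribution. It suffices to choose $S$ and a rank-one $L\succeq0$ so that both pairs lie in $\mathcal G$ and $S_{12}=L_{12}=\theta$.

Suppose first that $\bar\mu<64/a^4$. Take
\[
S=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix},\qquad L=\theta\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
Then $S-L=(1-\theta)I$ and $\eta=\theta/(1-\theta^2)\le2\theta\le C_1\theta/\bar\mu$, so both pairs lie in $\mathcal G$.

Now suppose that $\bar\mu\ge64/a^4$. Let $m=4^r$ be the largest power of $4$ not exceeding $a^2\bar\mu/4$. Then
\begin{equation}\label{eq:m}
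m\ge a^2\bar\mu/16\ge4/a^2,\qquad2\theta\sqrt m\le a,\qquad m+2\le\bar\mu .
\end{equation}
The Hadamard matrix $\Xi=(\one_4\one_4^\top-2I_4)^{\otimes r}$ is symmetric and has entries $\pm1$. It satisfies $\Xi^2=mI$ and $\Xi u=\sqrt m\,u$, where $u=\one_m/\sqrt m$. Define
\[
S=\begin{pmatrix}1&\theta&au^\top\\\theta&1&au^\top\\au&au&I+2\theta\Xi\end{pmatrix},\qquad
v=\begin{pmatrix}0\\0\\u\end{pmatrix},\qquad L=\frac\theta{a^2}(Sv)(Sv)^\top .
\]
With $b=1+2\theta\sqrt m\le2$, we have $Sv=(a,a,bu^\top)^\top$ and $v^\top Sv=b$. In particular $L_{12}=\theta$. We check the conditions defining $\mathcal G$.

\emph{Spectrum.} We have $\|S-I\|_\op\le\theta+\sqrt2a+a\le4a$ and $\|L\|_\op\le5\theta/a^2\le a$. So $S$ and $S-L$ both satisfy Assumption~\ref{as:eig}.

\emph{Sparsity.} Both graphs are supported on $m+2\le\min\{\bar d,\sqrt{\bar s}\}$ nodes.

\emph{Signal strength.} Apart from the pair $(1,2)$, every off-diagonal entry of the displayed matrix $S$ has magnitude at least $2\theta$, by \eqref{eq:m}. The corresponding entries of $L$ equal $\theta b/(a\sqrt m)$ or $\theta b^2/(a^2m)$, and both values are at most $\theta$. Hence all non-zero off-diagonal entries of $S$ and $S-L$ have magnitude at least $\theta$.

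\emph{Latent effect.} By the Sherman--Morrison formula,
\[
(S-L)^{-1}-S^{-1}=\frac{\theta/a^2}{1-\theta b/a^2}\,vv^\top .
\]
Since $\theta b/a^2\le1/2$, its largest entry is at most $2\theta/(a^2m)\le32\theta/(a^4\bar\mu)\le\bar\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\PP_0$ be the law of the $2n$ observations when $\Sigma=I$. For $1\le j\le\lfloor p/2\rfloor$, let $\PP_j$ be their law when
\[
\Sigma=I+\theta(e_{2j-1}e_{2j}^\top+e_{2j}e_{2j-1}^\top).
\]
The inverse of this matrix has a single edge, of magnitude $\theta/(1-\theta^2)$. With $L=0$, all these models lie in $\mathcal G$. Under $\PP_0$, the likelihood ratios $d\PP_j/d\PP_0$ are independent, with mean one and second moment $(1-\theta^2)^{-2n}\le e^{4n\theta^2}\le\sqrt p$. The $\chi^2$ divergence of the uniform mixture of the $\PP_j$ from $\PP_0$ is therefore at most $(\sqrt p-1)/\lfloor p/2\rfloor\le1$. Their total variation distance is at most $1/2$. Hence any test of whether the graph is empty errs with probability at least $1/4$ under one of these laws.
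\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Every member of $\mathcal G$ has $d\le\kappa^2/\theta^2$, and hence $\mu\le\kappa^2\bar\mu$. If $\bar\eta\le\theta/(4C_0\kappa^2\bar\mu)$ and $n\ge16C_0^2\theta^{-2}\log p$, then Assumption~\ref{as:signal} holds with $\tau=\theta/2$, and Theorem~\ref{thm:upper} applies. The remaining claims follow from Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
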